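# Sparse Weighting Method: Approximate Optimization over the Efficient Set of Convex Programs with Many Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study two global problems attached to a differentiable convex program with $r$ objectives on a polytope: describing its Pareto front, and minimizing a convex cost over its weakly efficient set. We relate both to the $\varepsilon$-rank $d$ of the reduced Jacobian, the largest number of linearized objectives that feasible displacements can move independently by more than $\varepsilon$. The key result is a Carathéodory theorem, valid for every seminorm and sharp up to absolute constants: any vector of weights can be replaced, with error $3\varepsilon$, by one having $O(d+1)$ nonzero components. For normalized objectives, $(r/\varepsilon)^{O(d+1)}$ convex programs then enclose the front within $4\varepsilon$ and yield a $4\varepsilon$-weakly efficient point whose cost does not exceed the global minimum. If the polytope has diameter at most one in $\ell_p$, $1<p<\infty$, and the gradients have dual norm at most one, this count is a polynomial in $r$ of degree $O(\varepsilon^{-\max(2,p)})$, whatever the number of variables. Under the exponential time hypothesis, these exponents are optimal for the cost problem up to constant factors, even with linear data. Finally, for linear data and a small fixed accuracy, the case $p=1$ is solvable in quasi-polynomial time and, under the same hypothesis, requires it, while the case $p=\infty$ is NP-hard.

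**Keywords** Multiobjective optimization · Optimization over the efficient set · Pareto front · Reduced Jacobian · Approximate Carathéodory theorem · Approximation scheme

**Mathematics Subject Classification** 90C29 · 90C26 · 90C60 · 52A35

## 1 Introduction

A multiobjective program usually has a continuum of efficient solutions. Descent methods, such as the reduced Jacobian method of El Maghri and Elboulqe [1] or the steepest descent method of Fliege and Svaiter [2], are designed to approach one of them, and the cost of this task has been much studied (see, e.g., [3,4]). A decision maker needs more. Two further tasks are put forward in [1]. The first is to approximate the whole Pareto front. The second, left there for future research with the suggestion of using metaheuristics, is the bilevel problem of minimizing a scalar cost over the efficient solutions.

This bilevel problem goes back to Philip [5] and Benson [6]. Its feasible set is nonconvex even when all the data are linear. Penalty methods [7] and the global methods surveyed in [8] come without a polynomial bound, while the method of Roy, So and Ma [9] aims at stationary points. Approximations of the front are available (see, e.g., [10,11]), but the usual bounds on their size are exponential in the number $r$ of objectives. They say little when there is one objective for each scenario, user or task.

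It is therefore natural to ask how many objectives are really needed to explain the efficiency of a point. Two answers are classical. By the theorems of Helly and Carathéodory, the dimension plus one is enough [12]. This bound is exact, but useless in large dimension. By Maurey's sampling lemma [13], $O(\varepsilon^{-2})$ vectors of a Euclidean unit ball reproduce a convex combination within $\varepsilon$, and the enumeration of such sparse combinations is a known tool in game theory [14,15]. For a general norm, sampling is controlled by the combinatorial (or fat-shattering) dimension [16,17], but it requires bounded vectors and loses a factor of about $\varepsilon^{-2}$ over this dimension. Reis and Rothvoss [18] improved on sampling through discrepancy theory, bounding the error by a sum of vector balancing constants over all dyadic sizes.

In this paper, we determine the number of weights needed, up to absolute constants in the number and in the accuracy, for every seminorm. It is the combinatorial dimension itself, which we read as an $\varepsilon$-rank of the reduced Jacobian. There is no factor $\varepsilon^{-2}$, no logarithm, no sum over sizes and no boundedness assumption (Theorem 3.1). Up to constants, this statement contains the bounds of both Carathéodory and Maurey; we are not aware of an earlier version of it. For convex objectives on a polytope, it leads to a *sparse weighting method* (SWM), which approximates the front and the bilevel problem with a convex cost, and whose exponent is the $\varepsilon$-rank instead of $r$ (Theorem 4.1). Efficiency is relaxed to $\varepsilon$-weak efficiency, except for strongly convex objectives, where exactly efficient points are obtained. We then prove that the order of the exponent cannot be improved: unconditionally for polyhedral descriptions of the front (Proposition 5.1), and under the exponential time hypothesis for the bilevel problem (Theorem 5.1).

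## 2 Optimization over the Efficient Set

Let $S=\{x\in\mathbb R^n : Ax=b,\ x\ge0\}$ be nonempty and bounded, where $A\in\mathbb R^{m\times n}$ has rank $m<n$. No nondegeneracy assumption is made. Let $F=(f_1,\dots,f_r)$, $r\ge2$, be $\mathcal C^1$ near $S$, with all components convex on $S$. We consider

$$\text{(MOP)}\qquad \text{Min } F(x)\quad\text{subject to}\quad x\in S.$$

Vector inequalities are componentwise, $\mathbf 1$ is the vector of ones, $e^j$ is the $j$th unit vector, and $\operatorname{supp}z$ is the set of indices of the nonzero components of $z$. For $\varepsilon\ge0$, a point $x\in S$ is called

- *efficient*, if no $y\in S$ satisfies $F(y)\le F(x)$ and $F(y)\ne F(x)$;
- *$\varepsilon$-weakly efficient*, if no $y\in S$ satisfies $F(y)<F(x)-\varepsilon\mathbf 1$;
- *weakly efficient*, if it is $0$-weakly efficient.

The efficient and weakly efficient sets are written $E_e$ and $E_w$. One has $\emptyset\ne E_e\subseteq E_w$, and $E_w$ is compact. The Pareto front $F(E_e)$ is the set of minimal points of the *upper image* $\mathcal U=F(S)+\mathbb R^r_+$. Put

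$$\Lambda=\Big\{\lambda\in\mathbb R^r_+ : \sum_{j}\lambda_j=1\Big\},\qquad F_\lambda=\sum_j\lambda_jf_j,\qquad V(\lambda)=\min_S F_\lambda .$$

The following characterization is classical (see, e.g., [19] and [1, Theorem 2.1]).

**Theorem 2.1** *A point $x\in S$ is weakly efficient, iff some $\lambda\in\Lambda$ satisfies one of the following two equivalent conditions:*

(i) $\lambda\cdot JF(x)(y-x)\ge0$ *for all* $y\in S$;

(ii) $F_\lambda(x)=V(\lambda)$.

Such a $\lambda$ will be called a *multiplier* of $x$. Given a continuous convex cost $h:S\to\mathbb R$, the bilevel problem is

$$\text{(BP)}\qquad h^*=\min\{h(x) : x\in E_w\}.$$

**Definition 2.1** An *$\varepsilon$-solution* of (BP) is an $\varepsilon$-weakly efficient point $x$ such that $h(x)\le h^*$.

Since $h^*\le\inf_{E_e}h$, an $\varepsilon$-solution also costs no more than any efficient point. An absolute tolerance requires a choice of scale.

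**Definition 2.2** The problem (MOP) is said to be

(a) *normalized*, if $|\nabla f_j(x)\cdot(y-y')|\le1$ for all $j$ and all $x,y,y'\in S$;

(b) *$\ell_p$-normalized*, where $1\le p\le\infty$ and $1/p+1/p^*=1$, if $\|y-y'\|_p\le1$ and $\|\nabla f_j(x)\|_{p^*}\le1$ for all $j$ and all $x,y,y'\in S$.

**Remark 2.1** Property (b) implies (a). Property (a) can always be obtained by scaling the objectives. For linear objectives, it means that each of them varies by at most one over $S$.

## 3 SWM Strategy

### 3.1 The $\varepsilon$-Rank of the Reduced Jacobian

For a basis $B$ of $A$ with complement $N$, the reduced Jacobian of [1] is $U_N(x)=JF_N(x)-JF_B(x)A_B^{-1}A_N$. It defines a seminorm on $\mathbb R^r$:

$$\omega_x(z):=\max_{y,y'\in S} z\cdot U_N(x)(y_N-y'_N)=\max_{y,y'\in S}z\cdot JF(x)(y-y'). \tag{1}$$

The second expression shows that $\omega_x$ depends neither on the basis nor on the affine coordinates used for $S$.

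**Definition 3.1** Let $\omega$ be a seminorm on $\mathbb R^r$ and $\varepsilon\ge0$. A set $J\subseteq\{1,\dots,r\}$ is *$\varepsilon$-independent*, if

$$\omega(z)>\varepsilon\|z\|_1\qquad\text{for all } z\ne0 \text{ with } \operatorname{supp}z\subseteq J.$$

The *$\varepsilon$-rank* of $\omega$ is the largest cardinality of such a set. The $\varepsilon$-rank of $\omega_x$ is denoted by $\operatorname{rk}_\varepsilon(x)$.

**Remark 3.1**

1. If $S$ contains a positive point, then $\operatorname{rk}_0(x)$ is the usual rank of $U_N(x)$.
2. By comparison of support functions, $J$ is $\varepsilon$-independent for $\omega_x$, iff the projection of $JF(x)(S-S)$ onto $\mathbb R^J$ contains the cube $[-\varepsilon,\varepsilon]^J$ in its interior. Thus, up to conventions, $\operatorname{rk}_\varepsilon(x)$ is the combinatorial dimension [16,17] of this convex set.

### 3.2 Sparse Weights

Throughout this subsection, $\omega$ is an arbitrary seminorm on $\mathbb R^r$ whose $\varepsilon$-rank is at most an integer $d$. We put

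$$k=2d+2,\qquad s=20k.$$

In the proof of Carathéodory's theorem, weights are removed one by one along linear dependences. With approximate dependences, the errors accumulate. We avoid this by adding only dependences that have the same signs, for which the $\ell_1$-norms add up as well.

Consider a list $(j_1,\dots,j_s)$ of indices in $\{1,\dots,r\}$, repetitions being allowed. For $z\in\mathbb R^s$, write $\bar z=\sum_i z_ie^{j_i}\in\mathbb R^r$, and let

$$Z=\Big\{z\in\mathbb R^s : \sum_i z_i=0,\ \ \omega(\bar z)\le\varepsilon\|z\|_1\Big\}.$$

For $\sigma\in\{-1,1\}^s$, let $Z_\sigma=\{z\in Z : \sigma_iz_i\ge0 \text{ for all } i\}$. On this orthant, $\|z\|_1=\sigma\cdot z$ is linear, so $Z_\sigma$ is a closed convex cone.

We shall use the Sauer–Shelah lemma [20]: if a family of sign vectors of length $l\ge k$ misses at least one pattern on every set of $k$ positions, then it has at most $\sum_{i<k}\binom li\le(\mathrm el/k)^k$ members. Its link with $\ell_1$-independence goes back to Elton [21]. The conclusion below is a partial coloring in the sense of discrepancy theory [22].

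**Lemma 3.1** *Fix a list and numbers $c_1,\dots,c_s>0$. For at least $5/6$ of the vectors $\sigma\in\{-1,1\}^s$, there exists $z\in Z_\sigma$ such that $|z_i|\le c_i$ for all $i$, with equality for at least $2k$ positions.*

*Proof* We first show that any $k$ positions support a nonzero element of $Z$. Any $d+1$ positions support some $z\neq0$ with $\omega(\bar z)\le\varepsilon\|z\|_1$. Indeed, if two of them carry the same index, take the difference of the two unit vectors; otherwise, apply Definition 3.1. Split the $k$ positions into two halves, and take such vectors $z'$ and $z''$ on them. Choose $(\alpha,\beta)\ne(0,0)$ so that the components of $z=\alpha z'+\beta z''$ sum to zero. The supports being disjoint, $\|z\|_1=|\alpha|\|z'\|_1+|\beta|\|z''\|_1>0$, and the triangle inequality gives $z\in Z$.

Call $\sigma$ *good*, if every set of $18k$ positions supports a nonzero element of $Z_\sigma$. Fix a set $I$ of $18k$ positions, and consider the patterns in $\{-1,1\}^I$ for which $I$ supports no such element. On any $k$ positions of $I$, this family misses a pattern, namely one agreeing with the signs of the element of $Z$ found above. Hence it has at most $(18\mathrm e)^k$ members. The proportion of vectors $\sigma$ that are not good is therefore at most

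$$\binom{20k}{2k}\frac{(18\mathrm e)^k}{2^{18k}}\le\left(\frac{(10\mathrm e)^2\cdot18\mathrm e}{2^{18}}\right)^k<\frac16 .$$

Let $\sigma$ be good, and let $z$ maximize $\|z\|_1$ on the compact set $\{z\in Z_\sigma : |z_i|\le c_i\text{ for all } i\}$. If $|z_i|<c_i$ held at $18k$ positions, we could add to $z$ a small nonzero element of the convex cone $Z_\sigma$ supported there, and increase $\|z\|_1$. So equality holds for at least $2k$ positions. □

The first consequence shortens a support that is only slightly too large.

**Lemma 3.2** *Let $M\ge s$ be an integer, and let $\lambda\in\Lambda$ have at most $M+s$ nonzero components. Then there exists $\mu\in\Lambda$ with $\operatorname{supp}\mu\subseteq\operatorname{supp}\lambda$, $|\operatorname{supp}\mu|\le M$ and $\omega(\lambda-\mu)\le400k\varepsilon/M$.*

*Proof* Suppose that $|\operatorname{supp}\lambda|>M$. List the indices of the $s$ smallest positive components of $\lambda$, and put $c_i=\lambda_{j_i}$, so that $\sum_ic_i\le s/M$. Take any $z$ given by Lemma 3.1. Both $\lambda+\bar z$ and $\lambda-\bar z$ belong to $\Lambda$ and are supported in $\operatorname{supp}\lambda$. One of them has at least $k$ fewer nonzero components than $\lambda$. Moreover, $\omega(\bar z)\le\varepsilon\|z\|_1\le20k\varepsilon/M$. At most $20$ such steps are needed. □

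The second consequence moves a fixed fraction of the mass onto a small support, however large the initial support is. The double sample in its proof is that of Vapnik and Chervonenkis [23]; here one half of it is averaged out.

**Lemma 3.3** *For every $\lambda\in\Lambda$, there exist $\nu^+,\nu^-\in\mathbb R^r_+$ such that*

$$\nu^-\le\lambda,\qquad \operatorname{supp}\nu^+\subseteq\operatorname{supp}\lambda,\qquad|\operatorname{supp}\nu^+|\le s,$$

$$\|\nu^+\|_1=\|\nu^-\|_1=\frac1{24},\qquad\omega(\nu^+-\nu^-)\le\frac{\varepsilon}{12}.$$

*Proof* Draw $j_1,\dots,j_s$ independently with law $\lambda$. Draw $\sigma$ uniformly and independently of them. For each outcome, fix a vector $z\in Z_\sigma$ as in Lemma 3.1 with $c_i=1/s$ if there is one, and put $z=0$ otherwise. Then

$$\mathbb E\|z\|_1\ge\frac56\cdot\frac{2k}{s}=\frac1{12}.$$

Let $\mathbb E'$ be the conditional expectation given $\sigma$ and the indices $j_i$ for which $\sigma_i=1$. Fix a value of these data, of positive probability, for which $\theta:=\frac12\mathbb E'\|z\|_1\ge\frac1{24}$. Define

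$$\nu^+=\mathbb E'\sum_{i:\,\sigma_i=1}|z_i|e^{j_i},\qquad\nu^-=\mathbb E'\sum_{i:\,\sigma_i=-1}|z_i|e^{j_i}.$$

The indices in the first sum are fixed, so $\nu^+$ is supported on at most $s$ elements of $\operatorname{supp}\lambda$. The indices in the second sum still have law $\lambda$. As $|z_i|\le1/s$, this gives

$$\nu^-\le\frac1s\sum_{i:\,\sigma_i=-1}\mathbb E'e^{j_i}\le\lambda .$$

Since $\sum_iz_i=0$, both vectors have $\ell_1$-norm $\theta$. By convexity of $\omega$,

$$\omega(\nu^+-\nu^-)=\omega(\mathbb E'\bar z)\le\varepsilon\,\mathbb E'\|z\|_1=2\varepsilon\theta.$$

It remains to multiply both vectors by $1/(24\theta)\le1$. □

We can now state the main result. For an integer $M\geq1$, let

$$\Delta(M)=\sup_{\lambda\in\Lambda}\ \min\big\{\omega(\lambda-\mu) : \mu\in\Lambda,\ \operatorname{supp}\mu\subseteq\operatorname{supp}\lambda,\ |\operatorname{supp}\mu|\le M\big\}.$$

By compactness, the minimum is attained and $\Delta(M)$ is finite.

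**Theorem 3.1** *Let $\omega$ be a seminorm on $\mathbb R^r$ and $\varepsilon\ge0$.*

(i) *If the $\varepsilon$-rank of $\omega$ is at most $d$ and $M\ge40(d+1)$, then*

$$\Delta(M)\le\Big(2+\frac{19200\,(d+1)}{M}\Big)\varepsilon .$$

*In particular, $\Delta(M)\le3\varepsilon$ for $M=20000(d+1)$.*

(ii) *If the $\varepsilon$-rank of $\omega$ is at least $2M$, then $\Delta(M)>\varepsilon$.*

*Proof* (i) Note that $M\ge s$. Let $\lambda\in\Lambda$, and take $\nu^\pm$ from Lemma 3.3. The vector $\lambda'=\frac{24}{23}(\lambda-\nu^-)$ belongs to $\Lambda$ and is supported in $\operatorname{supp}\lambda$. So there exists $\mu'\in\Lambda$, supported on at most $M$ elements of $\operatorname{supp}\lambda$, with $\omega(\lambda'-\mu')\le\Delta(M)$. The vector $\mu''=\nu^++\frac{23}{24}\mu'$ belongs to $\Lambda$, is supported on at most $M+s$ elements of $\operatorname{supp}\lambda$, and satisfies

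$$\omega(\lambda-\mu'')\le\omega(\nu^--\nu^+)+\frac{23}{24}\,\omega(\lambda'-\mu')\le\frac\varepsilon{12}+\frac{23}{24}\Delta(M).$$

Apply Lemma 3.2 to $\mu''$ and take the supremum over $\lambda$. This gives

$$\Delta(M)\le\frac\varepsilon{12}+\frac{23}{24}\Delta(M)+\frac{400k\varepsilon}M .$$

As $\Delta(M)$ is finite, $\Delta(M)\le2\varepsilon+9600k\varepsilon/M$, which is the assertion.

(ii) Let $\lambda$ be uniform on an $\varepsilon$-independent set of cardinality $2M$. Any admissible $\mu$ vanishes on at least half of this set. Hence $\|\lambda-\mu\|_1\ge1$ and $\omega(\lambda-\mu)>\varepsilon$. □

**Remark 3.2** The constant $2$ in (i) is best possible. For $\omega=\varepsilon\|\cdot\|_1$, the $\varepsilon$-rank is zero, whereas uniform weights give $\Delta(M)\ge2\varepsilon(1-M/r)$. The other constants have not been optimized.

To apply the theorem, let $\lambda$ be a multiplier of $x$ and let $\mu\in\Lambda$. By convexity, Theorem 2.1(i) and (1), every $y\in S$ satisfies

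$$F_\mu(y)-F_\mu(x)\ge\mu\cdot JF(x)(y-x)\ge(\mu-\lambda)\cdot JF(x)(y-x)\ge-\omega_x(\lambda-\mu).$$

Therefore

$$F_\mu(x)\le V(\mu)+\omega_x(\lambda-\mu). \tag{2}$$

Theorem 3.1(i) and (2) immediately give an approximate counterpart of the reduction of criteria in [12].

**Corollary 3.1** *Every $x\in E_w$ is $3\varepsilon$-weakly efficient for a subproblem of (MOP) that retains at most $20000(\operatorname{rk}_\varepsilon(x)+1)$ of the objectives.*

### 3.3 Special $\varepsilon$-Ranks

To bound the $\varepsilon$-rank, it is enough to find one short combination in each large set of gradients.

**Proposition 3.1** *Let (MOP) be normalized, $x\in S$ and $\varepsilon>0$. Then $\operatorname{rk}_\varepsilon(x)$ is at most*

(i) $p^*\varepsilon^{-2}$, *if (MOP) is $\ell_p$-normalized with $1<p\le2$;*

(ii) $\varepsilon^{-p}$, *if (MOP) is $\ell_p$-normalized with $2\le p<\infty$;*

(iii) $2\varepsilon^{-2}\ln(2n)$, *if (MOP) is $\ell_1$-normalized;*

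(iv) $4m\,\varepsilon^{-2}\ln n$, *in all cases;*

(v) $1+\varepsilon^{-1}$, *if $\sum_{j<r}|(\nabla f_{j+1}(x)-\nabla f_j(x))\cdot(y-y')|\le1$ for all $y,y'\in S$.*

*Proof* Let $J$ be $\varepsilon$-independent with $|J|=d\ge1$. Let $z$ have independent uniform signs on $J$ and vanish elsewhere, so that $\varepsilon d\le\mathbb E\,\omega_x(z)$. In cases (i)–(iii), $\omega_x(z)\le\|G\|_{p^*}$, where $G=\sum_jz_j\nabla f_j(x)$. Write $a_{ji}=\partial f_j(x)/\partial x_i$.

(i) Khintchine's inequality gives $\mathbb E|G_i|^{p^*}\le(p^*\sum_{j\in J}a_{ji}^2)^{p^*/2}$. Summing over $i$ and using the triangle inequality in $\ell_{p^*/2}$, we get $\mathbb E\|G\|_{p^*}\le\sqrt{p^*d}$.

(ii) Here $\mathbb E|G_i|^{p^*}\le(\sum_{j\in J}a_{ji}^2)^{p^*/2}\le\sum_{j\in J}|a_{ji}|^{p^*}$, so $\mathbb E\|G\|_{p^*}\le d^{1/p^*}$.

(iii)–(iv) By the usual exponential moment bound, the maximum of $l$ linear forms in $d$ random signs, with coefficients in $[-1,1]$, has expectation at most $\sqrt{2d\ln l}$. For (iii), take the $2n$ forms $\pm G_i$. For (iv), the maximum in (1) is attained at one of at most $n^{2m}$ pairs of vertices.

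(v) Put alternating signs, in increasing order of the indices, on a subset of $J$ of even cardinality at least $d-1$. The resulting vector has seminorm at most $1$, whence $\varepsilon(d-1)\le1$. □

**Remark 3.3** In cases (i)–(iv), the sparsity given by Theorem 3.1 also follows from sampling [13–15], with better constants. The theorem is not restricted to bounds obtained from random signs, as (v) illustrates. For another example, if $\omega_x(z)\le\varepsilon\|z\|_1$ on a subspace of codimension $d$, then $\operatorname{rk}_\varepsilon(x)\le d$, however small $\varepsilon$ is.

## 4 SWM Algorithm

### 4.1 The Set of Weights

Let (MOP) be normalized and $\varepsilon\in\,]0,1]$. Let $d$ be an integer such that

$$\operatorname{rk}_{\varepsilon/4}(x)\le d\qquad\text{for all }x\in E_w. \tag{3}$$

Put $M=20000(d+1)$, $R=M\lceil4/\varepsilon\rceil$ and

$$\mathcal W=\{\mu\in\Lambda : R\mu\in\mathbb Z^r,\ |\operatorname{supp}\mu|\le M\}. \tag{4}$$

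This set depends only on $r$, $d$ and $\varepsilon$.

**Lemma 4.1** *One has $|\mathcal W|\le(17r/\varepsilon)^M$. Moreover, if $\lambda$ is a multiplier of $x\in E_w$, then some $\mu\in\mathcal W$ satisfies $\operatorname{supp}\mu\subseteq\operatorname{supp}\lambda$ and $F_\mu(x)\le V(\mu)+\varepsilon$.*

*Proof* An element of $\mathcal W$ is specified by $M$ indices and $M$ nonnegative integers with sum $R$. Hence

$$|\mathcal W|\le r^M\binom{R+M}{M}\le\big(\mathrm er(1+\lceil4/\varepsilon\rceil)\big)^M\le(17r/\varepsilon)^M.$$

By Theorem 3.1(i), some $\mu'\in\Lambda$, supported on at most $M$ elements of $\operatorname{supp}\lambda$, satisfies $\omega_x(\lambda-\mu')\le3\varepsilon/4$. Round its nonzero components up or down to multiples of $1/R$, keeping their sum equal to one. This gives $\mu\in\mathcal W$ with $\|\mu-\mu'\|_1\le M/R\le\varepsilon/4$. Normalization implies $\omega_x\le\|\cdot\|_1$, so $\omega_x(\lambda-\mu)\le\varepsilon$. We conclude by (2). □

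### 4.2 The Algorithm Outline

**SWM pseudocode**

**Step 0: Initialization.** Fix $\varepsilon\in\,]0,1]$ and an integer $d$ satisfying (3).

**Step 1: Sparse weights.** List the set $\mathcal W$ defined in (4).

**Step 2: Weighted programs.** For each $\mu\in\mathcal W$, compute $V(\mu)$ and a minimizer $x^\mu$ of $F_\mu$ on $S$.

**Step 3: Front.** Return $\mathcal U_{\mathcal W}=\{y\in\mathbb R^r : \mu\cdot y\ge V(\mu)\text{ for all }\mu\in\mathcal W\}$.

**Step 4: Cost programs.** For each $\mu\in\mathcal W$, compute a solution $\hat x^\mu$ of

$$\text{Min } h(x)\quad\text{subject to}\quad x\in S,\quad F_\mu(x)\le V(\mu)+\varepsilon.$$

**Step 5: Selection.** Return a point $\hat x$ of least cost among the $\hat x^\mu$.

**Remark 4.1**

1. All the programs in Steps 2 and 4 are convex.
2. Only an upper bound on the rank is used, such as one from Proposition 3.1. If $d$ is chosen too small, then $\hat x$ is still $\varepsilon$-weakly efficient, but its cost is no longer guaranteed.
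3. Exact solutions are not essential. Suppose that $V(\mu)$ is overestimated by at most $\eta$, and that Step 4 is solved within $\eta$ in the cost and in the last constraint. The proof below then gives an $(\varepsilon+2\eta)$-weakly efficient point of cost at most $h^*+\eta$.

### 4.3 Global Guarantees

**Theorem 4.1** *Assume that (MOP) is normalized and that (3) holds. Then SWM solves at most $2(17r/\varepsilon)^{20000(d+1)}$ convex programs, and:*

(i) $\mathcal U\subseteq\mathcal U_{\mathcal W}\subseteq\mathcal U-\varepsilon\mathbf 1$;

(ii) *$\hat x$ is an $\varepsilon$-solution of (BP);*

(iii) *if all the $f_j$ are strongly convex with modulus $\gamma>0$ for some norm, then every $x^\mu$ is efficient, and every point of $E_w$ lies within distance $\sqrt{2\varepsilon/\gamma}$ of some $x^\mu$.*

*Proof* The count follows from Lemma 4.1.

(i) The first inclusion is clear. Let $y\in\mathcal U_{\mathcal W}$, and let $x$ minimize $\max_j(f_j(\cdot)-y_j)$ on $S$, with value $t$. By the optimality condition for this convex program, $x$ has a multiplier $\lambda$ supported on indices $j$ with $f_j(x)-y_j=t$. Take $\mu$ from Lemma 4.1. Since $\operatorname{supp}\mu\subseteq\operatorname{supp}\lambda$,

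$$t=F_\mu(x)-\mu\cdot y\le V(\mu)+\varepsilon-V(\mu)=\varepsilon.$$

Thus $y+\varepsilon\mathbf 1\ge F(x)$, that is, $y+\varepsilon\mathbf 1\in\mathcal U$.

(ii) If $F(y)<F(\hat x^\mu)-\varepsilon\mathbf 1$ for some $y\in S$, then $F_\mu(y)<V(\mu)$, which is impossible. So every $\hat x^\mu$ is $\varepsilon$-weakly efficient. By Lemma 4.1, an optimal solution of (BP) is feasible for one of the programs of Step 4. Hence $h(\hat x)\le h^*$.

(iii) The point $x^\mu$ is the unique minimizer of $F_\mu$, so it is efficient. For $x\in E_w$ and $\mu$ as in Lemma 4.1, one has $\frac\gamma2\|x-x^\mu\|^2\le F_\mu(x)-V(\mu)\le\varepsilon$. □

In case (iii), the best of the $x^\mu$ minimizes any $1$-Lipschitz cost over $E_e$ within $\sqrt{2\varepsilon/\gamma}$, whether this cost is convex or not.

We call an instance of (BP) *linear*, if $F$ and $h$ are affine and all the data are rational. Its binary length is denoted by $L$. Steps 2 and 4 then consist of linear programs, which are solvable in polynomial time. With Proposition 3.1, we obtain:

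**Corollary 4.1** *For a fixed rational $\varepsilon\in\,]0,1]$, an $\varepsilon$-solution of a linear instance can be computed in time*

(i) $O(L^{C(d+1)})$, *for normalized instances satisfying (3) with a fixed $d$;*

(ii) $O(L^{C\varepsilon^{-\max(2,p)}})$, *for $\ell_p$-normalized instances with $1<p<\infty$;*

(iii) $O(L^{C\varepsilon^{-2}\log L})$, *for $\ell_1$-normalized instances.*

*The constant $C$ depends only on $p$ in (ii), and is absolute otherwise.*

## 5 Worst-Case Instances

### 5.1 The Pareto Front

We first show that the number of inequalities in Theorem 4.1(i) needs an exponent of order $d$, even if they are chosen with full knowledge of the problem.

**Proposition 5.1** *Let $\varepsilon=1/20$, $k\ge1$ and $r\ge4k$. There is a normalized linear (MOP) with $r$ objectives, satisfying (3) with $d=80k+1$, for which every polyhedron $P$ with $\mathcal U\subseteq P\subseteq\mathcal U-\varepsilon\mathbf 1$ needs at least $(r/4k)^{k/2}$ inequalities in $\mathbb R^r$.*

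*Proof* Up to slack variables, let

$$S=\Big\{(\tau,w)\in\mathbb R_+\times[0,\tfrac12]^r : \tau+\frac1k\sum_jw_j\le\frac12\Big\},\qquad F(\tau,w)=-\tau\mathbf 1-w.$$

Each objective takes its values in $[-1,0]$. If $z\in\{0,\pm1\}^r$ has sum zero, then $\omega_x(z)\le k$. Hence an $\frac1{80}$-independent set has at most $80k+1$ elements.

A uniformly random $k$-subset of $\{1,\dots,r\}$ shares more than $k/2$ elements with a given one with probability at most $2^k(k/r)^{k/2}$. A greedy choice therefore gives at least $(r/4k)^{k/2}$ sets $T$ of cardinality $k$, any two of which share at most $k/2$ elements.

Let $y^T=-\frac35\mathbf 1_T$, where $\mathbf 1_T$ is the indicator vector of $T$. Every point of $\mathcal U$ has average at least $-\frac12$ over $T$, so $y^T\notin P$. For two distinct sets $T,T'$ of the family, the midpoint of $y^T$ and $y^{T'}$ belongs to $\mathcal U$, as one sees by taking $\tau=\frac3{10}$ and $w=\frac3{10}\mathbf 1_{T\cap T'}$. So each inequality of $P$ excludes at most one $y^T$. □

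### 5.2 The Bilevel Problem

We now consider arbitrary deterministic algorithms for (BP). The exponential time hypothesis (ETH) [24] asserts that, for some $\gamma_0>0$, the satisfiability of formulas with $v$ variables and three literals per clause cannot be decided in time $O(2^{\gamma_0v})$. We may assume that there are at most $8v^3$ clauses.

**Definition 5.1** Let $K\ge1$ be an integer and $\delta\in\,]0,1[$ be rational. A *$(K,\delta)$-system* for a formula is a nonempty polytope $Q$, given by linear constraints in variables $(u,q)$, where $q=(q_{i,a})$ consists of $K$ probability vectors $q_1,\dots,q_K$, such that:

(a) if the formula is satisfiable, then $Q$ contains a point at which $q$ is a $0$–$1$ vector;

(b) otherwise, $\sum_{i=1}^K\max_aq_{i,a}\le(1-\delta)K$ on $Q$.

The next construction arranges the Boolean variables in a matrix, encodes its rows, and treats each column as one symbol. This device is used in parameterized inapproximability [25], and the relaxation by distributions over codewords is that of linear programming decoding [26]. Since a linear program enforces all the clauses at once, no probabilistically checkable proof is needed here.

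**Lemma 5.1** *Given a formula with $v$ variables and an integer $k\ge1$, a $(6k,\frac1{25})$-system can be constructed in time $2^{O(k+v/k)}v^{O(1)}$.*

*Proof* Let $K=6k$. By Hoeffding's inequality, a Hamming ball of radius $K/4$ contains at most a fraction $\mathrm e^{-K/8}<2^{-k}$ of $\{0,1\}^K$. So we can construct greedily, in time $2^{O(k)}$, a map $\operatorname{enc}:\{0,1\}^k\to\{0,1\}^K$ whose values are at mutual distance at least $K/4$.

Adding unused variables if necessary, arrange the variables in $\rho=\lceil v/k\rceil$ rows of length $k$. For each row $\beta$, introduce a probability vector $u_\beta$ on $\{0,1\}^k$. For each $i\le K$, introduce a probability vector $q_i$ on $\{0,1\}^\rho$. Impose

$$\sum_{a:\ a_\beta=1}q_{i,a}=\sum_{\alpha:\ \operatorname{enc}(\alpha)_i=1}u_{\beta,\alpha}\qquad\text{for all } i,\beta. \tag{5}$$

Each literal has a probability of being true under the vector $u_\beta$ of its row. For each clause, impose that the three probabilities sum to at least one. This defines $Q$. It is nonempty: take every $u_\beta$ uniform, and let $q_i$ be the product law with the marginals (5).

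A satisfying assignment gives a point of $Q$ by concentrating $u_\beta$ on its row $\beta$, and $q_i$ on column $i$ of the matrix of encoded rows. This proves (a).

For (b), suppose that a point of $Q$ satisfies $\sum_iq_{i,a^i}>\frac{24}{25}K$ for some $a^1,\dots,a^K$. Fix $\beta$ and draw $\alpha$ with law $u_\beta$. By (5), the expected distance from $\operatorname{enc}(\alpha)$ to the word $(a^1_\beta,\dots,a^K_\beta)$ is at most $\sum_i(1-q_{i,a^i})<K/25$. By Markov's inequality, this distance is at least $K/8$ with probability less than $8/25<1/3$. At most one codeword lies at distance less than $K/8$ from a given word. Hence some $\alpha^\beta$ has $u_{\beta,\alpha^\beta}>2/3$.

In the assignment with rows $\alpha^1,\dots,\alpha^\rho$, every false literal has probability less than $1/3$. By the clause constraints, every clause contains a true literal. □

Given a $(K,\delta)$-system, let $r$ be the number of components of $q$. Consider the polytope $S_0$ of all $(\tau,u,q,w)$ such that

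$$0\le\tau\le1,\qquad(u,q)\in(1-\tau)Q,\qquad0\le w\le\tau\mathbf 1,\qquad\sum_{j=1}^rw_j\le\frac{1-\delta}2K\tau.$$

The second condition is linear: it is obtained by multiplying the right-hand sides defining $Q$ by $1-\tau$. For a rational constant $\kappa>0$, set

$$g=q+w+\Big(\frac12+\frac\delta4\Big)\tau\mathbf 1,\qquad F=-\kappa g,\qquad h=\tau. \tag{6}$$

Observe that, on $S_0$,

$$q+w\in Y:=\Big\{y\in[0,1]^r : \sum_jy_j\le K\Big\}. \tag{7}$$

**Lemma 5.2** *Let $0\le\varepsilon<\kappa\delta/8$. If the formula is satisfiable, then (6) has an efficient point with $h=0$. Otherwise, every $\varepsilon$-weakly efficient point has $h>1/2$.*

*Proof* In the first case, let $(u^*,q^*)\in Q$ with $q^*=\mathbf 1_T$ and $|T|=K$. At the point $(0,u^*,q^*,0)$, one has $g=q^*$. Everywhere on $S_0$,

$$\frac1K\sum_{j\in T}g_j\le(1-\tau)+\frac{1-\delta}2\tau+\Big(\frac12+\frac\delta4\Big)\tau=1-\frac\delta4\tau.$$

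So $g\ge q^*$ forces $\tau=0$, then $w=0$, and finally $g=q=q^*$. The point is therefore efficient.

In the second case, take a point of $S_0$ with $\tau\le1/2$, and put

$$w'_j=w_j+\max\Big(0,\ q_j-\frac{1-\tau}2\Big).$$

Clearly $0\le w'\le\mathbf 1$. Each of the $K$ groups of components of $q$ has sum $1-\tau$. So at most one component of a group exceeds $(1-\tau)/2$, and its excess is at most half of its value. By Definition 5.1(b),

$$\sum_jw'_j\le\frac{1-\delta}2K\tau+\frac{1-\delta}2K(1-\tau)=\frac{1-\delta}2K.$$

Thus $(1,0,0,w')\in S_0$. At this point, the value $g'$ of $g$ satisfies

$$g'_j\ge w_j+q_j-\frac{1-\tau}2+\frac12+\frac\delta4=g_j+\frac\delta4(1-\tau)\ge g_j+\frac\delta8 .$$

All the objectives decrease by more than $\varepsilon$. □

It remains to place these instances in $\ell_p$.

**Lemma 5.3** *Let $p\ge1$ be a fixed rational number or $p=\infty$, and let $t>0$ be rational. Assume one of the following:*

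(a) $2\le p\le\infty$ *and* $t\le K^{-1/p}$;

(b) $1<p<2$ *and* $t\le\frac12K^{-1/2}$;

(c) $p=1$ *and* $t=\frac13$.

*Then one can construct an $\ell_p$-normalized linear instance in standard form with the same attainable pairs $(F,h)$ as (6) with $\kappa=t/12$. The time is polynomial in the length of (6), multiplied by $2^{O(K)}$ in case (c).*

*Proof* We first find a matrix $W$, whose $r$ rows have $\ell_{p^*}$-norm at most one, and a polytope $\Xi$ in the unit ball of $\ell_p$, such that $W\Xi\supseteq tY$. The description of $\Xi$ may use bounded auxiliary variables.

(a) Take $W=I$ and $\Xi=tY$, since $\|y\|_p\le K^{1/p}$ on $Y$.

(b) Let $n'\in[r,2r]$ be a power of two, and let $H$ consist of $r$ rows of the Sylvester–Hadamard matrix of order $n'$, so that $HH^{\mathrm T}=n'I$. Choose a power of two $\theta$ between $\frac12(n')^{-1/p^*}$ and $(n')^{-1/p^*}$. Take $W=\theta H$ and $\Xi=\{tH^{\mathrm T}y/(\theta n') : y\in Y\}$. The point $\xi\in\Xi$ associated with $y$ satisfies $W\xi=ty$ and

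$$\|\xi\|_p\le(n')^{1/p-1/2}\|\xi\|_2=\frac{t\,(n')^{-1/p^*}}{\theta}\|y\|_2\le2t\sqrt K\le1.$$

(c) By [27], for any $\eta\in\,]0,1[$, one can construct, in time polynomial in $r/\eta$, a $\pm1$ matrix $H$ with $r$ rows and $n'=O(r^2/\eta^2)$ columns such that the entrywise product of any nonempty set of rows has mean in $[-\eta,\eta]$. Take $\eta=3^{-K}/r$ and $W=[H\ \ I]$, and let $\Xi$ be the unit ball of $\ell_1$. For $y\in Y$, consider the Riesz product

$$\zeta_l=\frac1{n'}\prod_{j=1}^r(1+y_jH_{jl})\ge0\qquad(l=1,\dots,n').$$

Expanding it and using $\eta\prod_j(1+y_j)\le\eta\,\mathrm e^K\le1/r$, we find $\|\zeta\|_1\le2$ and $|(H\zeta)_j-y_j|\le1/r$ for all $j$. So $\xi=\frac13(\zeta,\,y-H\zeta)$ belongs to $\Xi$, and $W\xi=y/3$.

In all cases, add to $S_0$ variables $\xi\in\Xi$ with $W\xi=t(q+w)$. By (7), every point of $S_0$ can be extended in this way. Write the objectives as

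$$F=-\frac1{12}\Big(W\xi+t\Big(\frac12+\frac\delta4\Big)\tau\mathbf 1\Big)=-\frac t{12}g.$$

Use $(\xi+\mathbf 1)/8$ and $\tau/4$ as coordinates. They are nonnegative, and each of these two groups contributes at most $1/4$ to the $\ell_p$-diameter. In these coordinates, the gradients have $\ell_{p^*}$-norm at most $(8+3)/12<1$.

All the other variables, including the slack variables, are absent from $F$ and are bounded by numbers of polynomial length. Translate and scale them so that they are nonnegative and together contribute at most $1/2$ to the diameter. Removing redundant equations gives the standard form. □

The following theorem matches Corollary 4.1. In its third assertion, the choice $k\approx\sqrt v$ is borrowed from birthday repetition [28].

**Theorem 5.1** *Assume ETH. For linear instances of (BP), no algorithm computes*

(i) *a $\frac1{500}$-solution of all normalized instances satisfying (3) with $\varepsilon=\frac1{500}$ in time $O(L^{cd})$, for any sufficiently large fixed $d$;*

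(ii) *an $\varepsilon$-solution of all $\ell_p$-normalized instances in time $O(L^{c\,\varepsilon^{-\max(2,p)}})$, for any rational $p\in\,]1,\infty[$ and any sufficiently small fixed $\varepsilon>0$;*

(iii) *a $10^{-4}$-solution of all $\ell_1$-normalized instances in time $O(L^{c\log L})$.*

*Here $c>0$ depends only on $\gamma_0$, and also on $p$ in (ii). Moreover, without assuming ETH:*

(iv) *for some $\varepsilon_0>0$, computing an $\varepsilon_0$-solution of $\ell_\infty$-normalized linear instances is NP-hard.*

*All four assertions remain true if $0\le h\le1$ and the requirement $h(x)\le h^*$ is weakened to $h(x)\le\inf_{E_e}h+\frac12$.*

*Proof* By Lemma 5.2, when $\varepsilon<\kappa\delta/8$, an $\varepsilon$-solution of (6), even in the weakened sense, decides satisfiability: it suffices to test whether $h\le1/2$. In (i)–(iii), we use the system of Lemma 5.1, so that $K=6k$ and $\delta=1/25$.

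For fixed $k$ and large $v$, the instances used in (i) and (ii) have length and construction time at most $2^{C_0v/k}$, where $C_0$ does not depend on $k$. Consequently, if $k\ge2C_0/\gamma_0$, solving them in time $O(L^{\gamma_0k/(2C_0)})$ would contradict ETH.

(i) Take $\kappa=1/2$. The instance is normalized, and $\kappa\delta/8=\frac1{400}>\frac1{500}$. If $z\in\{0,\pm1\}^r$ has sum zero, then $z\cdot g=z\cdot(q+w)\in[-K,K]$ by (7), so $\omega_x(z)\le K$. Hence no set of $2000K$ indices is $\frac1{2000}$-independent, and (3) holds with $12000k$ in place of $d$. It suffices to choose $k=\lfloor d/12000\rfloor$.

(ii) Let $\bar p=\max(2,p)$ and $k=\lfloor(10^4\varepsilon)^{-\bar p}/6\rfloor$, so that $K^{-1/\bar p}\ge10^4\varepsilon$. Apply Lemma 5.3 with a rational $t$ between $\frac14K^{-1/\bar p}$ and $\frac12K^{-1/\bar p}$. Then $\kappa\delta/8=t/2400>\varepsilon$, and $k$ is at least a positive constant times $\varepsilon^{-\bar p}$ for small $\varepsilon$.

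(iii) Take $k=\lceil\sqrt v\,\rceil$ and apply Lemma 5.3(c). Then $\kappa\delta/8=\frac1{7200}>10^{-4}$. The length and the construction time are $2^{O(\sqrt v)}$. So $L^{c\log L}=2^{O(cv)}$, which contradicts ETH for small $c$.

(iv) We use the following consequence of the PCP theorem [29, Sect. 2.1]. For some rational $\gamma_1\in\,]0,1[$, it is NP-hard to distinguish satisfiable formulas from those in which at most a fraction $1-\gamma_1$ of the clauses can be satisfied, even if each clause has three distinct variables and each variable occurs in exactly five clauses.

For a formula of one of these two kinds, take $K=v$, one probability vector $q_i$ on $\{0,1\}$ for each variable, and the clause inequalities used in Lemma 5.1. This polytope contains the uniform vectors and satisfies Definition 5.1(a). Let $\delta=\gamma_1/9$, and suppose that $\sum_i\max_aq_{i,a}>(1-\delta)K$ at one of its points. Then fewer than $3\delta K$ variables have $\max_aq_{i,a}\le2/3$. They occur in fewer than $15\delta K$ of the $5K/3$ clauses, a fraction less than $\gamma_1$. Giving each variable its most probable value satisfies all the other clauses, so the formula is of the satisfiable kind.

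We have thus built a $(K,\delta)$-system in polynomial time. Apply Lemma 5.3(a) with $t=1$, and take any positive $\varepsilon_0<\delta/96$. □

## 6 Conclusions

In this paper, we showed that the number of weights needed to reproduce a convex combination within $\varepsilon$ is, for every seminorm, its $\varepsilon$-rank, up to absolute constants in the number and in the accuracy. Applied to the reduced Jacobian of a normalized convex program, this gives a single list of $(r/\varepsilon)^{O(d+1)}$ weights. The list is enough to approximate the whole front and to solve the bilevel problem raised in [1] globally, for a convex cost and up to $\varepsilon$-weak efficiency. With strongly convex objectives, it also gives a population of efficient points that is close to every efficient point. For linear data and $1<p<\infty$, the method is a polynomial-time approximation scheme on $\ell_p$-normalized instances, with an exponent of optimal order under ETH. No such scheme exists for $p=1$ under ETH, nor for $p=\infty$ unless $\mathrm P=\mathrm{NP}$.

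These are worst-case results. The constants are large, and we make no claim about the practical speed of the enumeration. A useful next step would be a branch-and-bound version that certifies its answer without a prior bound on the $\varepsilon$-rank. For $p=1$, our lower bound matches the dependence on the input length at a fixed accuracy, and we leave open whether the full product $\varepsilon^{-2}\log L$ is needed in the exponent.
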